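\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\CW}{\mathrm{CW}}
\newcommand{\sym}{\mathrm{sym}_3}
\newcommand{\rot}{\mathrm{rot}}
\newcommand{\mm}[1]{\langle #1\rangle}
\newcommand{\ri}{\mathsf{i}}
\newcommand{\rj}{\mathsf{j}}
\newcommand{\rk}{\mathsf{k}}
\newcommand{\rx}{\mathsf{x}}
\newcommand{\rz}{\mathsf{z}}
\newcommand{\rb}{\mathsf{b}}
\newcommand{\rc}{\mathsf{c}}

\title{A Stronger Laser Method with Merging via One-Sided Hashing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The laser method with merging zeroes out variable blocks in a power of the Coppersmith--Winograd tensor $\CW_q$ until a direct sum of matrix products remains. On $\CW_5$ it cannot prove $\omega<2.3078$ [Ambainis, Filmus \& Le Gall 2015]. Combination loss analysis [Duan, Wu \& Zhou 2023] and its successors have reached $2.371055$, using an additional operation that repairs holes. We show that zeroing out alone reaches $2.353$, which closes more than a quarter of the remaining gap. This is a result on the power of the method: the bound $\omega\le 9/4$ is known by other means.

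Our tool is a hashing step that separates the Z-blocks while keeping a subexponential fraction of all triples. We also match the construction with upper bounds in two regimes. When the middle matrix dimension is weighted less than the outer two and $q$ is large enough, we determine the value of the method exactly. For square products, a fixed exponent in $(2,3]$ and $q\to\infty$, we show that the second-order term in the bound of Ambainis, Filmus and Le Gall has the right order of magnitude.
\end{abstract}

\section{Introduction}

The exponent $\omega$ is the least real number such that two $n\times n$ matrices can be multiplied with $n^{\omega+o(1)}$ arithmetic operations. Strassen~\cite{Str69} proved $\omega<2.81$ in 1969. For more than three decades, the best bounds came from applying his laser method~\cite{Str87} to the tensor $\CW_q$ of Coppersmith and Winograd~\cite{CW90}. One sets blocks of variables in $\CW_q^{\otimes N}$ to zero, so that the rest is a direct sum of matrix multiplication tensors. An analysis of the second power gives $\omega<2.375477$~\cite{CW90}. Higher powers~\cite{Sto10,Vas12,LG14} and a refined hashing step~\cite{AV21} lead to $2.3728596$.

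Duan, Wu and Zhou~\cite{DWZ23} found that these analyses leave most of each variable block unused. They recovered part of this \emph{combination loss} by letting several triples share a Z-block, and obtained $2.371866$. Their extraction leaves holes, which are repaired by identifying variables across copies. Later work~\cite{VXXZ24,ADV25,DEK26,Zad26,Ope26c} lowered the bound to $2.371055$.

As for limitations, Ambainis, Filmus and Le Gall~\cite{AFL15} observed that higher powers help because overlapping matrix products sometimes merge into a larger one. They defined the \emph{laser method with merging}, which allows every zeroing out of blocks and every such merge. Its power is measured by the \emph{merging value} $V_\tau(\CW_q)$, the exponential growth rate of the largest $\sum_s(a_sb_sc_s)^\tau$ over zeroing outs of $\CW_q^{\otimes N}$ to $\bigoplus_s\mm{a_s,b_s,c_s}$. If $V_\tau(\CW_q)>q+2$, then $\omega<3\tau$. They proved that for $q=5$ this cannot give $\omega<2.3078$. This is the limit that~\cite{DWZ23} states for its approach, and the target named in~\cite{ADV25}. All the improvements above together cover about $0.0044$ of the distance from $2.375477$ to that limit.

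Recently, OpenAI~\cite{Ope26a,Ope26b} proved $\omega\le9/4$; see~\cite{ABZ26,Li26} for expositions. The proof brings in auxiliary tensors whose low rank comes from a change of basis. It therefore lies outside the laser method with merging~\cite[Section~2.3]{Li26}, and leaves open how strong that method is.

In this paper, we show that it is considerably stronger than its known instances.

\begin{theorem}\label{thm:main}
For $\tau=2.353/3$, we have $V_\tau(\CW_5)>7$. That is, zeroing out blocks in a power of $\CW_5$ suffices to prove $\omega<2.353$.
\end{theorem}

The gain over $2.371055$ is four times the total progress from $2.375477$ to $2.371055$. The construction uses only the second power, creates no holes, and has parameters that can be checked with a calculator. It does not improve the best bound on $\omega$, and it does not settle where in $[2.3078,\,2.353]$ the limit of the method on $\CW_5$ lies.

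In two other regimes we obtain matching bounds. For rectangular products, let $V_{\rho,\sigma}$ be defined like $V_\tau$, with $(ac)^\rho b^\sigma$ in place of $(abc)^\tau$.

\begin{theorem}\label{thm:thin}
Let $q\ge2$ and $\rho,\sigma\in[0,1]$. Then
\[
V_{\rho,\sigma}(\CW_q)\le (q+2)^\sigma+q^\rho+1,
\]
with equality if $q^\rho\ge5\big((q+2)^\sigma+1\big)$. In particular, if $\sigma<\rho$, equality holds for all sufficiently large $q$.
\end{theorem}

\begin{theorem}\label{thm:largeq}
Fix $\tau\in(2/3,1]$. As $q\to\infty$,
\[
\ln V_\tau(\CW_q)=\tau\ln q+\ln\frac{3}{2^{2/3}}+\Theta\big(q^{-3\tau/(3\tau-1)}\big).
\]
\end{theorem}

The upper bound in Theorem~\ref{thm:largeq} follows from~\cite{AFL15}, and the lower bound is new. Without merging, the last term is $\Theta(q^{-3\tau})$. Note that $3\tau/(3\tau-1)<2<3\tau$.

The closest earlier idea is the separation lemma of~\cite{Ope26a,Ope26b}. There, a label known to two sides of a tensor is forced to equal an index on the third side of an auxiliary tensor. Li~\cite{Li26} explains this as a form of asymmetric hashing. We use the same forcing, but the auxiliary tensor is a power of $\CW_q$ itself. The new points are that a short hash of the Z-index is enough, that this preserves merges which ordinary hashing destroys, and that $\CW_q$ can regenerate all the labels that it consumes. The short hash follows the idea of Slepian--Wolf coding~\cite{SW73}, and we enforce it with Behrend's sphere argument~\cite{Beh46}. Reusing a catalyst over many rounds is a standard device; see for example~\cite{ABZ26,Li26}.

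\subsection{Organization of this Paper}

Section~\ref{sec:overview} explains the ideas, and Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:hash} proves the hashing lemma. Section~\ref{sec:value} turns it into a lower bound on merging values. We prove Theorem~\ref{thm:main} in Section~\ref{sec:second}, and Theorems~\ref{thm:thin} and~\ref{thm:largeq} in Section~\ref{sec:tight}.

\section{Technical Overview}\label{sec:overview}

\subsection{The Merges Lost by Hashing}

Group the terms of $\CW_q$ by their Z-variable:
\begin{equation}\label{eq:cw}
\CW_q=z_0\Big(x_0y_{q+1}+\sum_{i=1}^qx_iy_i+x_{q+1}y_0\Big)+\sum_{i=1}^qz_i(x_iy_0+x_0y_i)+z_{q+1}x_0y_0 .
\end{equation}
The first group consists of three components, but it is a single inner product of length $q+2$. We would like to keep all of it. Ordinary hashing fixes a linear function of the X-index sequence, so the first-power analysis keeps only one of the three components at each position. Higher powers merge inside a window of positions, but only if one of the three indices vanishes on the entire window.

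The second group behaves differently. Its two components $\sum_ix_iy_0z_i$ and $\sum_ix_0y_iz_i$ do not merge, since $z_i$ is indexed by a row in one and by a column in the other.

\subsection{Hashing Only the Z-Blocks}

Suppose that we have a second tensor $F$ whose X- and Y-variables carry a \emph{label} $h$, and that the two labels agree in every term. In $F\otimes\CW_q^{\otimes n}$, we can zero out so that a term survives only if $h$ equals a linear hash of its Z-index sequence $K$. If there are enough labels, an X- or Y-block and its label together determine $K$. Different Z-blocks then become independent.

Up to a subexponential factor, this step discards no triples of $\CW_q^{\otimes n}$: each triple is paired with the appropriate label. In~\cite{DWZ23}, the triples sharing a Z-block are made independent of each other. We keep them together and merge them at the positions where $K$ is zero.

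\subsection{Paying for the Labels}

After merging, each Z-block carries many matrix products, which differ at the positions where $K$ is $1$. They have disjoint X- and Y-variables. So they form a labeled tensor, which can serve as $F$ in the next round. The process runs indefinitely if each round produces at least as many labels as it consumes.

In the setting of Theorem~\ref{thm:thin}, the first power already has a surplus of labels. For square products it has a deficit, which we cover with the component $T_{1,1,2}$ of the second power. The Z-index of this component has much less entropy than its X- and Y-indices, so it produces many more labels than it consumes.

\section{Preliminaries}\label{sec:prelim}

Logarithms and entropies are natural, and $[n]=\{1,\dots,n\}$.

\subsection{Tensors and Partitions}

A tensor is a trilinear form in three sets of variables. Isomorphism means renaming the variables within each set. The tensor
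\[
\mm{a,b,c}=\sum_{i\in[a],\,j\in[b],\,k\in[c]}x_{ij}y_{jk}z_{ki}
\]
is a \emph{matrix product} of \emph{volume} $abc$. We write $T^{\rot}$ for the cyclic rotation of the three sets, and $\sym(T)=T\otimes T^{\rot}\otimes T^{\rot\,\rot}$.

A partition of the three variable sets writes $T$ as a sum of nonzero \emph{components} $T_{i,j,k}$. It is \emph{tight} if the parts of each set are indexed by distinct nonnegative integer vectors, and $i+j+k$ is the same for all components. The \emph{slice} at $k$ is $\sum_{i,j}T_{i,j,k}$. The variables of $T^{\otimes n}$ fall into \emph{blocks}, indexed by sequences $I,J,K$. We call $(I,J,K)$ a \emph{triple} if the subtensor on these blocks is nonzero, and use the same word for that subtensor. In a tight partition, two blocks of a triple determine the third.

\subsection{Coppersmith--Winograd Tensor}

The tensor $\CW_q$ in~\eqref{eq:cw} is invariant under rotation and has border rank $q+2$~\cite{CW90}. Its \emph{level-1} partition gives index $0$ to $x_0$, index $1$ to $x_1,\dots,x_q$, and index $2$ to $x_{q+1}$, and likewise for Y and Z. Its components have $i+j+k=2$:
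\[
T_{1,0,1}\cong\mm{q,1,1},\qquad T_{1,1,0}\cong\mm{1,q,1},\qquad T_{0,1,1}\cong\mm{1,1,q},
\]
and the other three are $\mm{1,1,1}$.

The \emph{level-2} partition of $\CW_q^{\otimes2}$ indexes a variable by the sum of its two level-1 indices. Its components have $i+j+k=4$. Up to permuting the indices, $T_{4,0,0}$, $T_{3,1,0}$ and $T_{2,2,0}$ are matrix products of volumes $1$, $2q$ and $q^2+2$. Those with $k=0$ have the shape $\mm{1,b,1}$. The remaining components $T_{1,1,2}$, $T_{1,2,1}$, $T_{2,1,1}$ are rotations of each other, and we call them \emph{exceptional}.

Up to renaming, every tensor below is a subtensor of a power of $\CW_q$. All our variable sets and their parts are unions of level-1 blocks. We write $T\to S$ if $S$ is obtained from $T$ by zeroing out level-1 blocks.

\subsection{Merging Values}

\begin{definition}
For $\rho,\sigma\in[0,1]$, let
\[
V_{\rho,\sigma}(\CW_q)=\sup\Big\{\Big(\sum_s(a_sc_s)^\rho\, b_s^\sigma\Big)^{1/N}\;\Big|\;N\ge1,\ \CW_q^{\otimes N}\to\bigoplus_s\mm{a_s,b_s,c_s}\Big\},
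\]
and let $V_\tau=V_{\tau,\tau}$.
\end{definition}

A summand may consist of many triples. By supermultiplicativity, the supremum is also a limit in $N$, so $V_\tau$ is the value denoted by $V^{\mathrm m}_{3\tau}$ in~\cite{AFL15}. Sch\"onhage's asymptotic sum inequality~\cite{Sch81} gives $V_{\omega/3}(\CW_q)\le q+2$. Hence $V_\tau(\CW_q)>q+2$ implies $\omega<3\tau$.

We use the following result only for the upper bound in Theorem~\ref{thm:largeq}.

\begin{theorem}[{\cite[Section~5]{AFL15}}]\label{thm:afl}
For $q\ge2$ and $\tau\in[2/3,1]$,
\[
\ln V_\tau(\CW_q)\le\max_{0\le\beta\le1}\Big[H\big(\tfrac{1+\beta}3,\tfrac{2-2\beta}3,\tfrac\beta3\big)+\tau(1-\beta)\ln q+\big(\tau-\tfrac23\big)H\big(\tfrac\beta2,1-\beta,\tfrac\beta2\big)\Big].
\]
\end{theorem}

\subsection{Distributions and Entropy}

Our distributions are rational, and $n$ tends to infinity through multiples of a suitable common denominator. The \emph{type} of a sequence is its empirical distribution. The number of sequences of length $n$ and type $\alpha$ lies between $e^{nH(\alpha)-o(n)}$ and $e^{nH(\alpha)}$. The same holds, with conditional entropy, for sequences having a prescribed joint type with a fixed sequence.

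\begin{definition}
A distribution $\alpha$ on the components of a tight partition, with marginals $\alpha_X,\alpha_Y,\alpha_Z$, is \emph{admissible} if $H(\alpha_X)=H(\alpha_Y)$ and there are nonnegative numbers $\xi_i,\eta_j,\zeta_k$ with $\alpha(i,j,k)=\xi_i\eta_j\zeta_k$ for every component.
\end{definition}

\begin{lemma}\label{lem:degree}
Let $\alpha$ be admissible, and keep only the blocks of $T^{\otimes n}$ of types $\alpha_X,\alpha_Y,\alpha_Z$. Then every X-block and every Y-block lies in at most $e^{n(H(\alpha)-H(\alpha_X))}$ remaining triples.
\end{lemma}

\begin{proof}
By the product form, the probability of a triple under $\alpha^{\otimes n}$ depends only on its three marginal types. So every remaining triple has probability $e^{-nH(\alpha)}$. Every remaining X- or Y-block has probability $e^{-nH(\alpha_X)}$.
\end{proof}

\subsection{Semidirect Sums}

Following~\cite{Li26}, we call $F=F_1+\dots+F_g$ a \emph{semidirect sum} if the tensors $F_h$ have pairwise disjoint X-variables and pairwise disjoint Y-variables. They may share Z-variables in any way. We call them the \emph{branches} of $F$. A tensor product of semidirect sums is a semidirect sum whose branches are the products of branches. In a tight partition, the triples on one Z-block are the branches of a semidirect sum.

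\begin{definition}
A tensor $T$ \emph{splits at price $g$} into $S_1,\dots,S_r$ if there is a map $h\colon[r]\to[g]$ such that, for every semidirect sum $F$ with $g$ branches,
\[
F\otimes T\;\to\;\bigoplus_{s=1}^rF_{h(s)}\otimes S_s .
\]
\end{definition}

We may always raise the price, discard some $S_s$, or zero out further inside them.

\begin{lemma}\label{lem:compose}
Suppose that $T$ splits at price $g$ into the tensors $S_s$.
\begin{enumerate}
\item[(a)] If each $S_s$ splits at price $g'$ into tensors $S_{s,t}$, then $T$ splits at price $gg'$ into all the $S_{s,t}$.
\item[(b)] If $T'$ splits at price $g'$ into tensors $S'_t$, then $T\otimes T'$ splits at price $gg'$ into all the $S_s\otimes S'_t$.
\end{enumerate}
\end{lemma}

\begin{proof}
Regard a semidirect sum with $gg'$ branches as one with $g$ branches, each of which is a semidirect sum with $g'$ branches. After the first splitting, every direct summand has one of these inner sums as a factor. Use it for the second splitting.
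\end{proof}

\section{One-Sided Hashing}\label{sec:hash}

\begin{lemma}[One-Sided Hashing Lemma]\label{lem:hash}
Fix an integer $P\ge1$. Let the blocks of a tensor $T$ be indexed by vectors in $\{0,\dots,P\}^n$, with $I+J+K$ the same for all triples. Suppose that every X-block and every Y-block lies in at most $\Delta$ triples, where $\Delta\ge1$. Let $\mathcal G$ be any set of triples.

Then there is $\mathcal G'\subseteq\mathcal G$ with $|\mathcal G'|\ge e^{-o(n)}|\mathcal G|$ such that $T$ splits at price at most $\Delta e^{o(n)}$ into the tensors $S_K$, where $S_K$ is the sum of the triples of $\mathcal G'$ on the Z-block $K$. The $o(n)$ terms depend only on $n$ and $P$.
\end{lemma}

\begin{proof}
We may assume that $\Delta\le(P+1)^n$. Let $d=\lceil\sqrt n\,\rceil$ and $Q=\lceil(4\Delta)^{1/d}\rceil$, so that $Q=e^{O(\sqrt n)}$. Choose a $d\times n$ matrix $W$ with independent uniform entries from $\{0,\dots,Q-1\}$. The hash of a Z-block $K$ is the integer vector $WK$. It lies in the set $\{0,\dots,PnQ-1\}^d$ of \emph{labels}, whose size is
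\[
g=(PnQ)^d\le4\Delta(2Pn)^d=\Delta e^{o(n)}.
\]

\paragraph{Choosing the triples.}
Call a triple \emph{clean} if no other triple of $T$ that shares its X-block or its Y-block has the same hash. There are at most $2\Delta$ such triples. Each has a different Z-block, so it has the same hash with probability at most $Q^{-d}\le1/(4\Delta)$. We can therefore fix $W$ so that at least half of $\mathcal G$ is clean.

The \emph{signature} of a triple $(I,J,K)$ is the list of inner products
\[
\big(WK\cdot WI,\ \ WK\cdot WJ,\ \ WK\cdot WK\big).
\]
These are integers between $0$ and $d(PnQ)^2$, so there are $e^{O(\sqrt n)}$ signatures. Let $(\lambda_1,\lambda_2,\lambda_3)$ be the most common signature among the clean triples of $\mathcal G$, and let $\mathcal G'$ consist of those that have it. Then $|\mathcal G'|\ge e^{-o(n)}|\mathcal G|$.

\paragraph{Zeroing out.}
Let $F$ be a semidirect sum with one branch for each label. The X-variables of $F\otimes T$ are grouped by pairs $(h,I)$, the Y-variables by pairs $(h,J)$, and the Z-variables by $K$. For each $(I,J,K)\in\mathcal G'$, keep the groups $(WK,I)$, $(WK,J)$ and $K$. Zero out all other groups.

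Consider a surviving term. Since $F$ is a semidirect sum, the term lies on groups $(h,I)$, $(h,J)$, $K$ with a common label $h$, and $(I,J,K)$ is a triple of $T$. These three groups were kept, so
\[
h\cdot WI=\lambda_1,\qquad h\cdot WJ=\lambda_2,\qquad h\cdot h=WK\cdot WK=\lambda_3 .
\]
Let $(I,J',K')\in\mathcal G'$ be a triple for which $(h,I)$ was kept, so that $WK'=h$. Since $I+J+K=I+J'+K'$, we have $h\cdot W(I+J+K)=\lambda_1+\lambda_2+\lambda_3$. Thus $h\cdot WK=\lambda_3$, and
\[
\|WK-h\|^2=\lambda_3-2\lambda_3+\lambda_3=0 .
\]
So $(I,J,K)$ has the same X-block and the same hash as the clean triple $(I,J',K')$, and the two are equal.

The surviving tensor is therefore $\sum_KF_{WK}\otimes S_K$. Its summands have disjoint Z-variables. By cleanness, each kept group $(h,I)$ or $(h,J)$ belongs to one triple of $\mathcal G'$. Hence the sum is direct.
\end{proof}

\section{Lower Bounds on Merging Values}\label{sec:value}

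\subsection{Parameters}

One round of our construction hashes twice, first with a coarse partition and then with a finer one. The finer partition may depend on the Z-index fixed by the first hash. We collect the choices in a \emph{plan}.

\begin{definition}
A \emph{plan} on a tensor $T$ consists of the following data.
\begin{enumerate}
\item A tight partition of $T$, and an admissible distribution $\alpha$ on its components.
\item For each $k$ with $\alpha_Z(k)>0$, a tight partition of the slice at $k$ that refines the given partition, and an admissible distribution $\beta_k$ on its components. We call these \emph{fine} components. The distribution $\beta_k$ must induce $\alpha(\cdot,\cdot\mid k)$ on the coarse components.
\item A grouping of the fine components into \emph{classes}. The members of a class lie on the same fine Z-part. Moreover, there is a tensor $U$ on this Z-part such that each member has the form $\mm{1,b,1}\otimes U$, for some $b$, after renaming only its X- and Y-variables.
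\end{enumerate}
\end{definition}

Unless we say otherwise, a slice is left unrefined and each class has one member. An unrefined slice has $\beta_k=\alpha(\cdot,\cdot\mid k)$. This is admissible because $i$ and $j$ determine each other within a slice.

Draw $(\ri,\rj,\rk)$ from $\alpha$, and then a fine component $\rc$ from $\beta_{\rk}$. Let $\rx$ and $\rz$ be the fine X- and Z-parts of $\rc$, and let $\rb$ be its class. Thus $\rb$ determines $\rz$, which determines $\rk$, and $\rx$ determines $\ri$. We define
\[
R=H(\rz),\qquad m=H(\rc\mid\rb),\qquad \varphi=H(\rb\mid\rz)-H(\rk\mid\ri)-H(\rz\mid\rx,\rk).
\]
Here $R$ will count independent summands, $m$ will count merged triples, and $\varphi$ is the \emph{surplus} of branches produced over branches consumed. The chain rule gives
\[
R+H(\rb\mid\rz)+m=H(\rc)=H(\ri)+H(\rk\mid\ri)+H(\rx\mid\ri,\rk)+H(\rz\mid\rx,\rk),
\]
and hence
\begin{equation}\label{eq:surplus}
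\varphi=H(\ri)+H(\rx\mid\ri,\rk)-R-m .
\end{equation}

\subsection{Algorithm Description}

\begin{lemma}\label{lem:round}
Given a plan on $T$, the power $T^{\otimes n}$ splits at price $e^{n(H(\rk\mid\ri)+H(\rz\mid\rx,\rk))+o(n)}$ into $e^{nR-o(n)}$ semidirect sums, each with $e^{nH(\rb\mid\rz)-o(n)}$ branches. Every branch is isomorphic to
\[
\mm{1,M,1}\otimes\bigotimes_{C}C^{\otimes n\Pr[\rc=C]},
\]
where $C$ ranges over the fine components and $M=e^{nm-o(n)}$ is the same for all branches.
\end{lemma}

\begin{proof}
\emph{Step 1: Hash the coarse blocks.}
Keep the blocks of types $\alpha_X,\alpha_Y,\alpha_Z$, and let $\mathcal G$ be the set of triples of joint type $\alpha$. By Lemma~\ref{lem:degree}, we can apply Lemma~\ref{lem:hash} with $\Delta=e^{nH(\rk\mid\ri)}$. We obtain tensors $S_K$ that together contain $e^{nH(\alpha)-o(n)}$ triples, all of type $\alpha$.

\emph{Step 2: Hash the fine blocks.}
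Each $S_K$ is a zeroing out of the product of the slices at $K_1,\dots,K_n$, so it inherits the fine partition. Call a fine triple \emph{good} if, for each $k$, it has type $\beta_k$ on the positions where $K$ equals $k$. Each coarse triple of type $\alpha$ contains $e^{n(H(\rc)-H(\alpha))-o(n)}$ good fine triples.

Keep only the fine blocks that have the marginal types of $\beta_k$ on these positions, for each $k$. This retains every good fine triple. Applying Lemma~\ref{lem:degree} for each $k$ and multiplying, we see that a fine X- or Y-block lies in at most $e^{nH(\rz\mid\rx,\rk)}$ remaining triples. The fine blocks are indexed by integer vectors of length $O(n)$ with bounded entries. So we can apply Lemma~\ref{lem:hash} to every $S_K$ and its good triples.

By Lemma~\ref{lem:compose}(a), $T^{\otimes n}$ now splits at the claimed price into tensors indexed by fine Z-blocks. They consist of $\delta e^{nH(\rc)}$ good triples in total, where $\delta=e^{-o(n)}$.

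\emph{Step 3: Equalize the sizes.}
Put $r_0=e^{nR}$, $f_0=e^{nH(\rb\mid\rz)}$ and $M_0=e^{nm}$, so that $r_0f_0M_0=e^{nH(\rc)}$. The good triples use at most $r_0$ fine Z-blocks. Each block carries at most $f_0$ class sequences, and each class sequence belongs to at most $M_0$ good triples.

Call a class sequence \emph{rich} if at least $\delta M_0/2$ of its triples remain. The other sequences hold at most half of the remaining triples, so at least $\delta r_0f_0/2$ sequences are rich. By the same argument, at least $\delta r_0/4$ fine Z-blocks each carry at least $\delta f_0/4$ rich sequences. Keep only these blocks and their rich sequences, and keep exactly $M=\lceil\delta M_0/2\rceil$ triples for each such sequence. Any triple can be deleted on its own, by zeroing out its X- and Y-blocks.

\emph{Step 4: Merge.}
Consider the $M$ triples with a given class sequence. They have disjoint X- and Y-variables and the same type. By the definition of a class, they differ only by a renaming of X- and Y-variables. Their sum is therefore $\mm{1,M,1}$ times any one of them. These sums are the required branches.
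\end{proof}

\subsection{Analysis}

We now combine plans. Call a plan \emph{standard} if its tensor is $\CW_q$, $\CW_q^{\otimes2}$ or $T_{1,1,2}$, and each fine component is either a matrix product or an exceptional component that is alone in its class. For a standard plan, we use three more quantities.
\begin{itemize}
\item $\ell$ is $1$, $2$ or $0$ when the tensor is $\CW_q$, $\CW_q^{\otimes2}$ or $T_{1,1,2}$, respectively.
\item $u$ is the probability that $\rc$ is exceptional.
\item $v$ is the expected logarithm of the volume of $\rc$, with exceptional components contributing zero.
\end{itemize}

\begin{lemma}[Recycling Lemma]\label{lem:recycle}
Take finitely many standard plans, indexed by $t$, with positive rational weights $w_t$. Suppose that $\sum_tw_t\ell_t>0$ and
\begin{equation}\label{eq:balance}
\sum_tw_t\varphi_t>0,\qquad \sum_tw_tu_t=\sum_{t:\,\ell_t=0}w_t .
\end{equation}
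Then, for every $\tau\in[0,1]$,
\[
\ln V_\tau(\CW_q)\ge\frac{\sum_tw_t\big(R_t+\tau(m_t+v_t)\big)}{\sum_tw_t\ell_t}.
\]
\end{lemma}

\begin{proof}
Fix a large $n$, and put $N=n\sum_tw_t\ell_t$ and $s=n\sum_tw_tu_t$. Apply Lemma~\ref{lem:round} to plan $t$ with $w_tn$ positions, and multiply the results by Lemma~\ref{lem:compose}(b). By the second condition in~\eqref{eq:balance}, the tensor being split is $\CW_q^{\otimes N}\otimes T_{1,1,2}^{\otimes s}$. It splits at some price $g$ into $r$ semidirect sums, whose branches are all isomorphic to
\[
U=\mm{a,b,c}\otimes T_{1,1,2}^{\otimes s_1}\otimes T_{1,2,1}^{\otimes s_2}\otimes T_{2,1,1}^{\otimes s_3},\qquad s_1+s_2+s_3=s .
\]
Here $\ln r=n\sum_tw_tR_t-o(n)$ and $\ln(abc)=n\sum_tw_t(m_t+v_t)-o(n)$. Within a branch, the exceptional factors occupy fixed positions and retain their level-1 blocks.

By the first condition in~\eqref{eq:balance}, each of the $r$ sums has at least $g$ branches when $n$ is large. Keep exactly $g$ in each, and call the resulting sums $F^{(1)},\dots,F^{(r)}$. Any of them can pay for the same splitting, so for every $i\in[r]$,
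\begin{equation}\label{eq:round}
F^{(i)}\otimes T_{1,1,2}^{\otimes s}\otimes\CW_q^{\otimes N}\;\to\;\bigoplus_{j=1}^rU\otimes F^{(j)} .
\end{equation}

\paragraph{One round.}
A \emph{state} is a tensor of the form
\[
F^{(i)}\otimes\big(F^{(i')}\big)^{\rot}\otimes\big(F^{(i'')}\big)^{\rot\,\rot}\otimes\sym(T_{1,1,2})^{\otimes s}.
\]
We have $\sym(U)\cong\mm{abc,abc,abc}\otimes\sym(T_{1,1,2})^{\otimes s}$. Multiply three instances of~\eqref{eq:round}, one in each rotation. This shows that any state times $\CW_q^{\otimes3N}$ zeroes out to a direct sum of $r^3$ tensors, each of which is $\mm{abc,abc,abc}$ times a state.

\paragraph{The first state.}
The tensor $(T_{1,0,1}+T_{0,1,1})^{\otimes g}$ is a zeroing out of $\CW_q^{\otimes g}$, and it is a semidirect sum of $2^g\ge g$ matrix products. Also $\CW_q^{\otimes2}\to T_{1,1,2}$. Paying for one splitting with these branches, we zero out a power of $\CW_q$ to a matrix product times $F^{(1)}$. Hence some $\CW_q^{\otimes N_0}$ zeroes out to a matrix product times a state.

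\paragraph{Bounding the value.}
Run $L$ rounds. Each round uses $3N$ new factors and is carried out separately in every direct summand. At the end, zero out each state to a single level-1 triple. We have zeroed out $\CW_q^{\otimes(N_0+3NL)}$ to a direct sum of $r^{3L}$ matrix products, each of volume at least $(abc)^{3L}$. Since $N_0$ does not depend on $L$, letting $L\to\infty$ gives $V_\tau(\CW_q)^N\ge r(abc)^\tau$. Finally, let $n\to\infty$.
\end{proof}

If $s=0$, we can iterate~\eqref{eq:round} directly, without rotations. After $L$ rounds there are $r^L$ matrix products whose three dimensions are at least $a^L$, $b^L$ and $c^L$. So in this case we also have
\begin{equation}\label{eq:rect}
V_{\rho,\sigma}(\CW_q)^N\ge r\,(ac)^\rho\, b^\sigma .
\end{equation}

\section{Improving the Second Power}\label{sec:second}

We prove Theorem~\ref{thm:main} with three standard plans for $q=5$.

\subsection{Choosing the Plans}

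\paragraph{Plan 1.}
Use the level-2 partition of $\CW_5^{\otimes2}$, with $\alpha(i,j,k)=\xi_i\xi_j\zeta_k$, where
\[
(\xi_0,\dots,\xi_4)=\big(1,\,2,\,2,\,\tfrac12,\,\tfrac2{27}\big),\qquad(\zeta_0,\dots,\zeta_4)=10^{-4}\,(216,\,480,\,515,\,57.5,\,2).
\]
Explicitly, $\alpha$ is symmetric in $i$ and $j$ and takes the following values.
\begin{center}
\begin{tabular}{|c|ccccccccc|}
\hline
$ijk$ & 220 & 310 & 400 & 211 & 301 & 112 & 202 & 103 & 004\\
\hline
$10^4\alpha$ & 864 & 216 & 16 & 1920 & 240 & 2060 & 1030 & 115 & 2\\
\hline
\end{tabular}
\end{center}
Its marginals are
\begin{align*}
\alpha_X=\alpha_Y&=10^{-4}\,(1403,\,4311,\,3814,\,456,\,16), & H(\alpha_X)&\approx1.157020,\\
\alpha_Z&=10^{-4}\,(1328,\,4320,\,4120,\,230,\,2), & H(\alpha_Z)&\approx1.084501 .
\end{align*}
No slice is refined. The five components with $k=0$ form one class. Thus $u_1=0.59$ and
\begin{align*}
R_1&=H(\alpha_Z), & m_1&=0.1328\,H\big(\tfrac{108}{166},\tfrac{27}{166},\tfrac{27}{166},\tfrac2{166},\tfrac2{166}\big),\\
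\varphi_1&=H(\alpha_X)-R_1-m_1, & v_1&=0.2924\ln27+0.1142\ln10 .
\end{align*}

\paragraph{Plan 2.}
This is Plan 1 with the slice at $k=1$ refined into level-1 blocks. The slice then has twelve fine components. The table lists the six with Z-index $01$. The other six are obtained by exchanging the two factors, and have the same probabilities.
\begin{center}
\begin{tabular}{|c|c|c|c||c|c|c|c|}
\hline
component & X & Y & $108\,\beta_1$ & component & X & Y & $108\,\beta_1$\\
\hline
$T_{1,1,0}\otimes T_{1,0,1}$ & 11 & 10 & 22 & $T_{1,1,0}\otimes T_{0,1,1}$ & 10 & 11 & 22\\
$T_{0,2,0}\otimes T_{1,0,1}$ & 01 & 20 & 2 & $T_{2,0,0}\otimes T_{0,1,1}$ & 20 & 01 & 2\\
$T_{2,0,0}\otimes T_{1,0,1}$ & 21 & 00 & 3 & $T_{0,2,0}\otimes T_{0,1,1}$ & 00 & 21 & 3\\
\hline
\end{tabular}
\end{center}
This distribution gives mass $4/9$ to each of $T_{2,1,1},T_{1,2,1}$ and mass $1/18$ to each of $T_{3,0,1},T_{0,3,1}$, as $\alpha(\cdot,\cdot\mid1)$ requires. It is symmetric in X and Y. It equals $\frac{22}{108}f(x)f(y)$ at the indices $x,y$, where $f(20)=f(02)=\frac1{11}$, $f(21)=f(12)=\frac3{22}$, and $f=1$ otherwise. So it is admissible.

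In each half of the table, the three components differ only in a factor $\mm{1,b,1}$, and we make them one class. We do the same for Z-index $10$. The slice has mass $0.432$, so $u_2=0.206$ and
\begin{align*}
R_2&=R_1+0.432\ln2,\\
m_2&=m_1+0.432\,H\big(\tfrac{22}{27},\tfrac2{27},\tfrac3{27}\big),\\
v_2&=v_1-0.048\ln10+0.432\cdot\tfrac{49}{27}\ln5,\\
\varphi_2&=H(\alpha_X)+0.432\Big(\tfrac12\ln2+\tfrac49H\big(\tfrac{22}{24},\tfrac1{24},\tfrac1{24}\big)\Big)-R_2-m_2 .
\end{align*}
The last line is~\eqref{eq:surplus}. Indeed, given $\rk=1$, the index $\ri$ is odd with probability $\frac12$, and then splits in two equally likely ways. It equals $2$ with probability $\frac49$, and then splits as $11$, $20$, $02$ in the ratio $22:1:1$.

\paragraph{Plan 3.}
Partition $T_{1,1,2}$ by the level-1 indices of its first factor. Give probability $\mu$ to each of $T_{1,1,0}\otimes T_{0,0,2}$ and $T_{0,0,2}\otimes T_{1,1,0}$. Give probability $\frac12-\mu$ to each of $T_{1,0,1}\otimes T_{0,1,1}$ and $T_{0,1,1}\otimes T_{1,0,1}$. The probability depends only on the Z-index, and the X- and Y-marginals are uniform on two values. So the distribution is admissible, and for any $q$,
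\begin{equation}\label{eq:plan3}
R_3=H(\mu,1-2\mu,\mu),\qquad m_3=u_3=0,\qquad v_3=(2-2\mu)\ln q,\qquad\varphi_3=\ln2-R_3 .
\end{equation}
Here we take $\mu=1/80$.

\subsection{Numerical Results}

Table~\ref{tab:plans} evaluates these formulas and gives our weights.

\begin{table}[h]
\centering
\caption{The three plans for $q=5$. The columns $w$, $\ell$ and $u$ are exact. The others are rounded to five decimal places.}\label{tab:plans}
\medskip
\begin{tabular}{|c|ccc|cccr|}
\hline
Plan & $w$ & $\ell$ & $u$ & $R$ & $m$ & $v$ & \multicolumn{1}{c|}{$\varphi$}\\
\hline
1 & 0.513 & 2 & 0.59 & 1.08450 & 0.12974 & 1.22666 & $-0.05722$\\
2 & 0.487 & 2 & 0.206 & 1.38394 & 0.39058 & 2.37793 & $-0.40162$\\
3 & 0.402992 & 0 & 0 & 0.13424 & 0 & 3.17864 & $0.55891$\\
\hline
\end{tabular}
\end{table}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We have $w_1u_1+w_2u_2=w_3$ and $\sum_tw_t\ell_t=2$ exactly. Allowing for the rounding, the table gives
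\[
\sum_tw_t\varphi_t>0.0002,\qquad\sum_tw_tR_t>1.2844,\qquad\sum_tw_t(m_t+v_t)>3.3250 .
\]
So Lemma~\ref{lem:recycle} applies. For $\tau=2.353/3$, it yields
\[
2\ln V_\tau(\CW_5)>1.2844+3.3250\,\tau>3.8923>2\ln7=3.89182\ldots\qedhere
\]
\end{proof}

\section{Matching Bounds}\label{sec:tight}

\subsection{Rectangular Products}

The upper bound rests on the conflict between rows and columns noted in Section~\ref{sec:overview}. This observation goes back to~\cite{CW90} and also underlies~\cite{AFL15}.

\begin{proof}[Proof of Theorem~\ref{thm:thin}]
Write $S=(q+2)^\sigma+q^\rho+1$.

\paragraph{Upper bound.}
Suppose that $\CW_q^{\otimes N}\to\bigoplus_s\mm{a_s,b_s,c_s}$. A surviving level-1 triple is a matrix product that uses all variables of its Z-block. So each Z-block $K$ that is used lies in a single summand $s$. Let $n_0(K)$ and $n_1(K)$ count the entries $0$ and $1$ of $K$. The block has $q^{n_1(K)}$ variables, and each of them occurs in exactly $b_s$ terms. We claim that $b_s\le(q+2)^{n_0(K)}$.

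Consider a position $t$ with $K_t=1$. Suppose that both $(I_t,J_t)=(1,0)$ and $(I_t,J_t)=(0,1)$ occur among the surviving triples on $K$. As $q\ge2$, the block has two variables that differ only at position $t$. The first triple contains terms that join them to a common Y-variable. The second contains terms that join them to a common X-variable. In a matrix product, the first property forces $z_{ki}$ and $z_{k'i'}$ to have $k=k'$, and the second forces $i=i'$. This is a contradiction.

Hence all terms containing a fixed variable of the block agree at the positions where $K$ is nonzero. By~\eqref{eq:cw}, there are $q+2$ choices at each other position, which proves the claim.

Summand $s$ has $a_sc_s$ Z-variables. Since $x\mapsto x^\rho$ is subadditive,
\[
\sum_s(a_sc_s)^\rho\, b_s^\sigma\le\sum_{K\in\{0,1,2\}^N}q^{\rho n_1(K)}(q+2)^{\sigma n_0(K)}=S^N .
\]

\paragraph{Lower bound.}
For a rational distribution $\gamma=(\gamma_0,\gamma_1,\gamma_2)$, take the level-1 partition of $\CW_q$ with $\alpha(i,j,k)=\xi_i\xi_j\zeta_k$, where
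\[
\xi=\big(1,\,1,\,\tfrac1q\big),\qquad\zeta=\big(\tfrac{q\gamma_0}{q+2},\,\tfrac{\gamma_1}2,\,\gamma_2\big).
\]
Then $\alpha_Z=\gamma$. Put the three components with $k=0$ in one class. This plan has $R=H(\gamma)$ and
\[
\varphi=\gamma_1\ln2-H(\rk\mid\ri)\ge\gamma_1\ln2-H(\gamma).
\]
Its branches are matrix products $\mm{a,b,c}$ with $ac=q^{\gamma_1n}$ and
\[
\tfrac1n\ln b=\gamma_0H\big(\tfrac q{q+2},\tfrac1{q+2},\tfrac1{q+2}\big)+\tfrac{q\gamma_0}{q+2}\ln q-o(1)=\gamma_0\ln(q+2)-o(1).
\]
So whenever $H(\gamma)<\gamma_1\ln2$, inequality~\eqref{eq:rect} gives
\[
\ln V_{\rho,\sigma}(\CW_q)\ge H(\gamma)+\gamma_0\,\sigma\ln(q+2)+\gamma_1\,\rho\ln q .
\]
The right side equals $\ln S$ at $\gamma^*=\big((q+2)^\sigma,q^\rho,1\big)/S$. The hypothesis of the theorem says that $\gamma_1^*\ge5/6$, and then
\[
H(\gamma^*)\le H\big(\tfrac1{12},\tfrac56,\tfrac1{12}\big)<0.567<0.577<\gamma_1^*\ln2 .
\]
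We finish by letting rational $\gamma$ tend to $\gamma^*$.
\end{proof}

\subsection{Square Products for Large \texorpdfstring{$q$}{q}}

\begin{proof}[Proof of Theorem~\ref{thm:largeq}]
Put $h_0=H(\frac13,\frac23)=\ln(3/2^{2/3})$ and $\kappa=\tau-\frac13$. The claimed order of the last term is $q^{-\tau/\kappa}$.

\paragraph{Upper bound.}
There is an absolute constant $C$ such that, for all $\beta\in(0,1]$, the bracket in Theorem~\ref{thm:afl} is at most
\[
h_0+\tau\ln q+\beta\big(\kappa\ln(1/\beta)-\tau\ln q+C\big).
\]
Indeed, the first entropy is at most $h_0+\frac\beta3\ln\frac1\beta+O(\beta)$, and the second is at most $\beta\ln\frac1\beta+O(\beta)$. The maximum of the last summand over $\beta>0$ is $\kappa e^{C/\kappa-1}q^{-\tau/\kappa}$.

\paragraph{Lower bound.}
Let $\delta\le1/q$ and $\varepsilon$ be small positive rationals, and put $\Lambda=\delta\ln(1/\delta)$. All constants in the $O(\delta)$ terms below are absolute. We use three plans.

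The first has weight $1-\varepsilon$ and uses the level-1 partition of $\CW_q$, with
\[
\alpha(2,0,0)=\alpha(0,2,0)=\delta,\qquad\alpha(1,1,0)=\tfrac13-2\delta,\qquad\alpha(1,0,1)=\alpha(0,1,1)=\tfrac13 .
\]
This is admissible, with $\xi=\eta=\big(1,1,\delta/(\frac13-2\delta)\big)$ and $\zeta=(\frac13-2\delta,\frac13,0)$. The components with $k=0$ form one class. The X-marginal $(\frac13+\delta,\frac23-2\delta,\delta)$ has entropy $h_0+\Lambda+O(\delta)$. By~\eqref{eq:surplus},
\[
R=h_0,\qquad m=2\Lambda+O(\delta),\qquad v=(1-2\delta)\ln q,\qquad\varphi=-\Lambda+O(\delta).
\]

The second has weight $\varepsilon/2$ and uses the level-2 partition, with $\alpha(i,j,k)=\xi_i\xi_j\xi_k/36$ for $\xi=(1,2,2,0,0)$. All three marginals are $(\frac19,\frac49,\frac49,0,0)$, and
\[
R=2h_0-\tfrac49\ln2,\qquad m=\varphi=0,\qquad u=\tfrac23,\qquad v=\tfrac13\ln(q^2+2)\ge\tfrac23\ln q .
\]

The third has weight $\varepsilon/3$ and is the plan~\eqref{eq:plan3} with $\mu=0$. It has $R=m=0$, $v=2\ln q$ and $\varphi=\ln2$.

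The second condition in~\eqref{eq:balance} holds for every $\varepsilon$. To satisfy the first, we can choose $\varepsilon$ with $\frac\varepsilon3\ln2=\Lambda+O(\delta)$. Then $\varepsilon\delta\ln q\le\varepsilon\Lambda=O(\delta)$. Since $\sum_tw_t\ell_t=1$, Lemma~\ref{lem:recycle} gives
\begin{align*}
\ln V_\tau(\CW_q)-h_0-\tau\ln q&\ge-\tfrac29\varepsilon\ln2+(1-\varepsilon)\,\tau\,(2\Lambda-2\delta\ln q)-O(\delta)\\
&\ge2\delta\big(\kappa\ln(1/\delta)-\tau\ln q-C'\big)
\end{align*}
for an absolute constant $C'\ge0$. Let $c_0=e^{-(C'+1)/\kappa}$, and choose $\delta$ between $\frac12c_0q^{-\tau/\kappa}$ and $c_0q^{-\tau/\kappa}$. As $\tau>\kappa$, this choice has $\delta\le1/q$. The last expression is then at least $2\delta\ge c_0q^{-\tau/\kappa}$.
\end{proof}

\paragraph{Discussion.}
Theorem~\ref{thm:afl} allows complete merging wherever any one of the three indices is zero. At a given position, our construction achieves it only for the side that is hashed there. We do not know whether zeroing out can achieve it for all three sides at once. We have also not combined one-sided hashing with higher powers or with the compensation of~\cite{DWZ23}, and we do not expect $2.353$ to be optimal.

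\end{document}
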